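# Computing the search directions of semidefinite programming in about $\sqrt m$ passes over the data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a semidefinite program with $m$ linearly independent $n\times n$ constraint matrices having $f$ nonzeros in total. We give a randomized method that computes the HRVW/KSH/M or the NT direction to high accuracy, at an arbitrary interior point, without forming the Schur complement matrix. Up to logarithmic factors, it multiplies each constraint matrix by $\sqrt m$ vectors and uses $\sqrt m\,f+m^3+n^3$ operations of exact real arithmetic. No condition number enters these bounds. Among methods that access the data only through such passes, $\sqrt m$ is optimal. With fast matrix multiplication and $n^{1/4}\le m\le n^{\sqrt2}$, the cost for dense data is almost linear in the input size $mn^2$. As an application, a strictly feasible program can be solved from a nearly central point with about $n^{1/2}m^{1/4}$ passes per digit of the dual objective value.

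*Keywords:* Interior-point methods; Semidefinite programming; Sparsity; Schur complement matrix; Randomized preconditioning

## 1. Introduction

An iteration of an interior-point method for semidefinite programming solves a dense $m\times m$ system $B\,dy=r$. Writing down the Schur complement matrix $B$ often costs more than everything else in the iteration. Fujisawa, Kojima and Nakata [8] asked how cheaply the search direction can be obtained from sparse data, and answered with an optimal combination of three formulae for the entries of $B$. We return to their question without requiring that $B$ be formed.

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, and let $X\bullet Z=\operatorname{Tr}X^TZ$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|y\|_B=(y^TBy)^{1/2}$. The problem is

$$
\begin{aligned}
\mathcal P:&\quad \text{minimize } C\bullet X &&\text{subject to } A_i\bullet X=b_i\ (1\le i\le m),\ X\succeq O,\\
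\mathcal D:&\quad \text{maximize } b^Ty &&\text{subject to } A(y)+Z=C,\ Z\succeq O,
\end{aligned}\tag{1}
$$

where $A(y)=\sum_i y_iA_i$. The matrices $A_i\in\mathcal S^n$ are always assumed linearly independent, so $\sqrt m\le n$. Their total number of nonzeros is $f$. A *pass* is an evaluation of one of the maps

$$
v\mapsto[A_1v,\dots,A_mv],\qquad y\mapsto A(y),\qquad Y\mapsto(A_i\bullet Y)_{i=1}^m. \tag{2}
$$

A pass costs $O(f)$ operations plus the size of its output.

We count exact real operations, including square roots and Gaussian samples. Fix $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Ordinary multiplication gives $\omega=3$, and every $\omega>9/4$ is admissible [1,14]. As in [9], a symmetric eigendecomposition is charged $\tilde O(k^\omega)$; see Remark (A) in Section 5. The symbol $\tilde O$ hides powers of $\log(2n/\delta)$, where $\delta\in(0,1/2)$ is the permitted probability of failure.

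Our main result is that a direction needs $\tilde O(\sqrt m)$ passes, and that $\Omega(\sqrt m)$ passes are necessary. The closest earlier bounds known to us are the following.

- Each formula of [8] uses at least $mf/2$ multiplications when the $A_i$ are equally sparse. For dense data with $m=n$, fast matrix multiplication forms $B$ in $n^{25/8+o(1)}$ operations [1,18].
- The subspace embedding of Beretta and Musco [5] has $\tilde O(m)$ rows, each a Kronecker product of two vectors. Applied here, it gives a preconditioner for $B$ in $\tilde O(m)$ passes.
- Jiang, Kathuria, Lee, Padmanabhan and Song [9] and Song and Zhang [17,18] obtain iteration costs at or below the dense input size in various ranges of $m$. These costs are averages over many short steps. They do not bound the cost of one direction at an arbitrary point, as a long-step method requires.

**Table 1.** Operations for one direction when $m=n$ and the $A_i$ are equally sparse. Factors $n^{o(1)}$ are omitted.

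| $f$ | multiplication | forming $B$ | embedding of [5] | this paper |
|---|---|---|---|---|
| $n^2$ | ordinary | $n^4$ | $n^3$ | $n^3$ |
| $n^{5/2}$ | ordinary | $n^4$ | $n^{7/2}$ | $n^3$ |
| $n^3$ | ordinary | $n^4$ | $n^4$ | $n^{7/2}$ |
| $n^3$ | fast | $n^{25/8}$ | $n^{25/8}$ | $n^3$ |

A similar square-root saving was found by Amsel et al. [3], who approximate an unknown matrix from a known $m$-dimensional family with about $\sqrt m$ matrix–vector products. See also Musco and Ramesh [11] for families given by a sparsity pattern. In that setting, computation with the basis of the family is free. Here the scaled basis is what we cannot afford to compute, and it may be arbitrarily ill-conditioned.

Section 2 recalls the directions. Section 3 presents the method and the two bounds. Section 4 applies the method to dense data and to the solution of (1). The three theorems are proved in the Appendix.

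## 2. Search directions

Let $X\succ O$ and $Z\succ O$ be the current iterates. Put $(T,U)=(X,Z^{-1})$ for the HRVW/KSH/M direction. For the NT direction put $T=U=W$, where $W\succ O$ solves $WZW=X$. By [8, Section 3], both directions are given by

$$
B\,dy=r,\qquad dZ=D-A(dy),\qquad dX=\text{symmetric part of }(K-T\,dZ)U, \tag{3}
$$

where

$$
B_{ij}=TA_iU\bullet A_j,\qquad r_i=p_i-(K-TD)U\bullet A_i. \tag{4}
$$

The residuals $p$, $D$ and $K$ depend on the particular interior-point method and are arbitrary here.

Computing $r$, and then $dZ$ and $dX$ from $dy$, takes two passes and $O(n^\omega)$ operations. So the task is to solve $B\,dy=r$. We call $dy$ an *$\varepsilon$-solution* if

$$
\|dy-B^{-1}r\|_B\le\varepsilon\,\|B^{-1}r\|_B. \tag{5}
$$

The only Newton equation that such a direction can violate is $A_i\bullet dX=p_i$, and the residual there is $B\,dy-r$.

From now on $T,U\succ O$ are arbitrary. Take Cholesky factorizations $T=PP^T$ and $U=QQ^T$, and define

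$$
E_i=P^TA_iQ,\qquad E(y)=\sum_iy_iE_i,\qquad R(g)=[E_1g,\dots,E_mg]\in\mathbb R^{n\times m}.
$$

Then $B_{ij}=E_i\bullet E_j$, so $B\succ O$ and $\|y\|_B=\|E(y)\|_F$. The matrices $E_i$ are never computed.

## 3. Computing directions

We construct a matrix $M$ within a constant factor of $B$ and use it as a preconditioner, as Rokhlin and Tygert [15] do for least squares. The construction rests on one formula. For $H\in\mathbb R^{n\times a}$ and $G\in\mathbb R^{n\times b}$, let

$$
\Phi(H,G)_{ij}=(H^TE_iG)\bullet(H^TE_jG). \tag{6}
$$

The data can be multiplied by either $PH$ or $QG$, so (6) needs only $\min\{a,b\}$ passes. This is $\tilde O(\sqrt m)$ whenever $ab=\tilde O(m)$.

To see why such pairs suffice, suppose for a moment that the $E_i$ are orthonormal. The matrix $\Sigma=\sum_iE_iE_i^T$, which also appears in volumetric-type barriers [4,17], then has trace $m$. Hence it has $O(m/\sigma)$ eigenvalues near any $\sigma\ge1$. We show that the part of $B$ belonging to their eigenvectors can be estimated from $\tilde O(\sigma)$ random columns in $G$. The product of the two dimensions is $\tilde O(m)$ for every $\sigma$.

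Orthonormalizing the $E_i$, however, requires $B$. Step A below breaks this circle. It produces an approximation whose error factor is large but independent of $T$, $U$ and the data. Step B then halves the error repeatedly, in the manner of [10].

All random matrices below are independent and have independent standard Gaussian entries.

**Two-sided method.**

*Step A.* Let $\ell$ be the least positive integer with $2^\ell>16m(\ell+1)$, and let $\beta=1/(8(\ell+1))$. Draw $G_j$ with $2^j$ columns $(0\le j\le\ell)$. Put $H_0=I$, and draw $H_j$ with $\lceil4m/(\beta2^j)\rceil+2$ columns $(1\le j\le\ell)$. Form

$$
\frac1{\ell+1}\sum_{j=0}^{\ell}\frac{\Phi(H_j,G_j)}{\|H_j\|_F^2\|G_j\|_F^2}. \tag{7}
$$

Let $B_0$ be the average of $\lceil\log_2(2/\delta)\rceil$ independent copies of (7). Set $M=\Lambda B_0$, where $\Lambda$ is given by Lemma A.3.

*Step B.* Repeat the following $\lceil\log_2\Lambda\rceil$ times.

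1. Let $\hat\Sigma$ be the average of $R(g)M^{-1}R(g)^T$ over $\tilde O(1)$ Gaussian vectors $g$.
2. Divide an orthonormal eigenbasis of $\hat\Sigma$ into matrices $H_0,H_1,\dots$. Here $H_0$ belongs to the eigenvalues in $[0,1]$, and $H_j$ to those in $(2^{j-1},2^j]$.
3. For each nonempty $H_j$, draw $G_j$ with $k_j=\tilde O(2^j)$ columns. Replace $M$ by $M/4+\sum_j\Phi(H_j,G_j)/k_j$.

*Step C.* Starting from $dy=0$, repeat $dy\leftarrow dy+M^{-1}(r-B\,dy)$.

The sample sizes in Step B are specified in Lemma A.5. Define

$$
\tau=nm^{(\omega+1)/2}+m^\omega+n^\omega .
$$

For $\omega=3$ we have $\tau=O(m^3+n^3)$.

**Theorem 1.** *Let $T,U\succ O$.*

(i) *Steps A and B use $\tilde O(\sqrt m)$ passes and $\tilde O(\tau)$ further operations, hence $\tilde O(\sqrt m\,f+\tau)$ operations in all. The passes are of the first kind in (2) and form $\tilde O(1)$ nonadaptive batches. With probability at least $1-\delta$, the resulting matrix satisfies $B\preceq M\preceq3B$.*

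(ii) *In that event, for every $r\in\mathbb R^m$ and $\varepsilon\in(0,1/2]$, Step C reaches an $\varepsilon$-solution in $O(\log(1/\varepsilon))$ repetitions. Each uses two passes and $O(m^2+n^\omega)$ further operations.*

The next theorem shows that the number of passes is optimal up to logarithmic factors, even for one right-hand side and constant accuracy.

**Theorem 2.** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m_0\le m\le n(n+1)/2$, $T=U=I$ and $r=e_1$. Suppose that a randomized method accesses $A_1,\dots,A_m$ only through passes, with unlimited computation between them. If it returns a $\frac12$-solution with probability at least $\frac12$ for all linearly independent data, then it makes at least $c\sqrt m$ passes in the worst case.*

## 4. Applications

### 4.1. Dense data

**Corollary 1.** *Fix $\zeta>0$, and let $n^{1/4}\le m\le n^{\sqrt2}$. For any $T,U\succ O$ and $\varepsilon\in(0,1/2]$, an $\varepsilon$-solution can be computed with probability at least $1-\delta$ in $\tilde O(mn^{2+\zeta}\log(1/\varepsilon))$ operations.*

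**Proof.** We use the following result ([20]; see [1, Theorem 1.2]). If $a\ge b\ge c\ge0$ and $c(a+b)\le ab$, then an $n^a\times n^b$ matrix can be multiplied by an $n^b\times n^c$ matrix in $n^{a+b+o(1)}$ operations.

Write $m=n^t$ and stack the $A_i$ into an $mn\times n$ matrix. The passes in Theorem 1(i) become $\tilde O(1)$ products with $(a,b,c)=(1+t,1,t/2)$. The condition $c(a+b)\le ab$ reads $t^2\le2$. Rounding $t$ up to a fixed fine grid containing $\sqrt2$ makes the bound uniform in $t$.

As $\omega\to9/4$, the exponents of the three terms of $\tau$ tend to $1+13t/8$, $9t/4$ and $9/4$. All are at most $2+t$ in the stated range. Step C also fits within the bound. □

In this range of $m$, a search direction thus costs little more than reading dense data once, whatever step lengths the interior-point method takes.

### 4.2. Solving the semidefinite program

Assume that $\mathcal P$ and $\mathcal D$ have interior-feasible solutions. For $\mu>0$ let $Z_\mu$ be the dual matrix on the central path, so that $X_\mu=\mu Z_\mu^{-1}$ is feasible for $\mathcal P$. For $Z\succ O$ define

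$$
v_\mu(Z)=Z_\mu^{-1}\bullet Z+Z^{-1}\bullet Z_\mu-2n .
$$

One preconditioner costs as many passes as about $\sqrt m$ gradient steps. We balance the two costs by making each reduction of $\mu$ about $m^{1/4}$ times as long as a short step. Reusing one Hessian over several steps is an idea of Nesterov and Nemirovskii [13].

**Theorem 3.** *Under this assumption, suppose that $\mu_0>0$ and an interior-feasible solution $(y^0,Z^0)$ of $\mathcal D$ with $v_{\mu_0}(Z^0)\le1$ are given. Let $\varepsilon\in(0,1/2]$. With probability at least $1-\delta$, one can find an interior-feasible solution of $\mathcal D$ whose objective value is within $\varepsilon n\mu_0$ of the optimum, using*

$$
\tilde O\big(n^{1/2}m^{1/4}\log(1/\varepsilon)\big)\ \text{passes}\quad\text{and}\quad
\tilde O\big(n^{1/2}m^{1/4}(f+m^\omega+n^\omega)\log(1/\varepsilon)\big)\ \text{operations}.
$$

*Here $\tilde O$ also hides powers of $\log\log(4/\varepsilon)$.*

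Take $m=n$ and $\varepsilon=n^{-O(1)}$. With ordinary multiplication, the whole computation for dense data takes $\tilde O(n^{15/4})$ operations. The formulae of [8] spend order $n^4$ on a single matrix $B$.

With fast multiplication the bound is $\tilde O(n^{3/4}f)+n^{3+o(1)}$. The bounds of Song and Zhang [18, Theorems 1.1 and 1.4] are, up to factors $n^{o(1)}$,

$$
n^{13/4},\qquad n^{151/52}+n^{87/52}f^{8/13}+n^{21/26}f,\qquad n^{313/108}+n^{97/108}f .
$$

Ours is smaller than all three when $f=n^x$ with $69/32<x<5/2$. It does not improve on them outside this range.

## 5. Concluding remarks

(A) Theorem 1 does not depend on exact eigendecompositions. On the event of success $\|\hat\Sigma\|\le2m$, and an orthogonal diagonalization with absolute error $1/4$ changes only the constants in Lemma A.5. Such a diagonalization costs $\tilde O(n^\omega)$ arithmetic operations [16].

(B) Step A can be skipped when $T$ and $U$ are within a known factor $\kappa\ge2$ of their previous values. Then $\kappa^2$ times the previous $M$ is a valid start, and $O(\log\kappa)$ rounds of Step B suffice.

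(C) Theorem 2 bounds passes, not arithmetic operations. Corollary 1 shows that a batch of passes can be cheaper than the same passes made one at a time. Whether $\tilde O(\sqrt m)$ passes per digit suffice for the whole problem (1) is not settled here.

(D) We have not analyzed rounding errors, optimized the logarithmic factors, or made numerical experiments.

## Appendix. Proofs of the theorems

### A.1. Proof of Theorem 1

We begin with the cost of formula (6).

**Lemma A.1.** *Suppose that either $ab=\tilde O(m)$, or one of $a,b$ is $\tilde O(1)$ and the other is at most $n$. Then $\Phi(H,G)$ can be computed with one batch of $\min\{a,b\}=\tilde O(\sqrt m)$ passes and $\tilde O(\tau)$ further operations.*

**Proof.** By transposition we may assume $a\le b$. Forming $PH$ and $QG$ costs $\tilde O(m^\omega+n^\omega)$. In $a$ passes we obtain the matrices $(PH)^TA_i$, which we stack into an $ma\times n$ matrix. Its product with $QG$ contains all the $H^TE_iG$.

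In the second case this product costs $\tilde O(m^\omega+n^\omega)$. In the first case, pad $G$ with zero columns so that $b\ge\sqrt m$; we still have $ab=\tilde O(m)$. All three dimensions $ma$, $n$, $b$ are now at least $\sqrt m$, and their product is $\tilde O(m^2n)$. Division into square blocks of order $\lceil\sqrt m\rceil$ gives the cost

$$
\tilde O\big(m^2n\cdot m^{(\omega-3)/2}\big)=\tilde O\big(nm^{(\omega+1)/2}\big).
$$

Finally, $\Phi(H,G)$ is the Gram matrix of $m$ vectors of length $\tilde O(m+n)$, which costs $\tilde O(m^\omega+n^\omega)$. □

The next lemma removes all condition numbers. It is a quantitative relative of Amitsur's lemma on locally linearly dependent operators [2]. Its first step is an exchangeability argument like that of [7].

**Lemma A.2.** *Let $G\in\mathbb R^{n\times k}$ be Gaussian and $\beta\in(0,1/2)$. With probability at least $1-2\beta$ there is an orthogonal projector $\Pi$, determined by $G$ and the $E_i$, with rank at most $2m/(\beta k)$ and*

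$$
\|(I-\Pi)E(y)\|_F\le\frac{3mk^2n^3}{\beta}\,\|E(y)G\|_F\qquad\text{for all }y\in\mathbb R^m. \tag{8}
$$

**Proof.** Let $g_1,\dots,g_k$ be the columns of $G$. Stack $R(g_1),\dots,R(g_k)$ into a $kn\times m$ matrix $J$, so that $\|Jy\|=\|E(y)G\|_F$. Let $V$ be the orthogonal projector onto the column space of $J$, and let $\Gamma$ be its last $n\times n$ diagonal block.

The $k$ diagonal blocks of $V$ have the same distribution, and $\operatorname{Tr}V\le m$. Hence $\operatorname{Tr}\Gamma\le m/(\beta k)$ with probability at least $1-\beta$. Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalues above $1/2$. Since $O\preceq\Gamma\preceq I$, the rank of $\Pi$ is as stated, and

$$
I-\Pi\preceq2(I-\Gamma). \tag{9}
$$

On an open set of full measure, $J$ has its maximal rank $s\le m$, and $V$ is a smooth function of $G$. Let $\partial_\alpha$ denote differentiation with respect to the $\alpha$th entry of $g_k$. From $VJ=J$ we get

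$$
(I-V)\,\partial_\alpha J=(\partial_\alpha V)J .
$$

The vector $(\partial_\alpha J)y$ vanishes outside its last block, which equals $E(y)e_\alpha$. Taking squared norms gives

$$
(E(y)e_\alpha)^T(I-\Gamma)E(y)e_\alpha\le\|\partial_\alpha V\|^2\|Jy\|^2 .
$$

Summing over $\alpha$ and using (9),

$$
\|(I-\Pi)E(y)\|_F\le\sqrt2\,\Big(\sum_{\alpha=1}^n\|\partial_\alpha V\|\Big)\|Jy\|. \tag{10}
$$

It remains to bound the derivatives. Fix all entries of $G$ except the $\alpha$th entry $t$ of $g_k$. Almost surely, some $s$ columns of $J$ form a matrix $J_0(t)$ that has full column rank for all but finitely many $t$. For those $t$,

$$
V=J_0(J_0^TJ_0)^{-1}J_0^T .
$$

As $J_0$ is affine in $t$, each entry of $V$ is a ratio of polynomials of degree at most $2m$. It is also bounded by $1$ in absolute value. Unless it is constant, it takes each value at most $2m$ times, so its total variation on $\mathbb R$ is at most $4m$.

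The Gaussian density is below $1/2$. Therefore each entry of $\partial_\alpha V$ has expected absolute value at most $2m$, and

$$
\mathbb E\sum_\alpha\|\partial_\alpha V\|\le n\,(kn)^2\,2m .
$$

Markov's inequality and (10) give (8). □

**Lemma A.3.** *There is an absolute constant $c_1$ such that, with $\Lambda=\lceil\log_2(2/\delta)\rceil\exp(c_1\log^2(2n))$, Step A gives $B_0\preceq B\preceq\Lambda B_0$ with probability at least $1-\delta/2$.*

**Proof.** Since $\|H^TE(y)G\|_F\le\|H\|_F\|G\|_F\|E(y)\|_F$, the matrix (7) always lies between $O$ and $B$. It suffices to show that, with probability at least $1/2$, it is at least $\exp(-c_1\log^2(2n))B$.

Note that $2^\ell=O(m\log2m)$ and $m\le n^2$. For each $j$ consider three events.

- Lemma A.2 holds for $G_j$, with a projector $\Pi_j$. This fails with probability at most $2\beta$.
- The quantity $\|H_j\|_F^2+\|G_j\|_F^2$ is at most $1/\beta$ times its mean, and hence at most $(2n)^{O(1)}$. This fails with probability at most $\beta$.
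- For $j\ge1$, we have $\|x\|\le\sqrt{n/\beta}\,\|H_j^Tx\|$ for all $x$ in the range of $\Pi_{j-1}$.

For the third event, condition on a $G_{j-1}$ for which the first event holds. The restriction of $H_j^T$ to the range of $\Pi_{j-1}$ is then an $a\times s$ Gaussian matrix $Y$ with $a\ge s+2$. The inverse Wishart mean gives $\mathbb E\operatorname{Tr}(Y^TY)^{-1}=s/(a-s-1)\le n$, so this event fails with probability at most $\beta$. All the events hold together with probability at least $1-4\beta(\ell+1)=1/2$.

Assume that they hold. For any $y$, put $Y_j=E(y)G_j$ and $w_j=\|H_j^TY_j\|_F$. Then $\|Y_0\|_F=w_0$, and for $j\ge1$,

$$
\begin{aligned}
\|(I-\Pi_{j-1})Y_j\|_F&\le\|G_j\|\,\|(I-\Pi_{j-1})E(y)\|_F\le(2n)^{O(1)}\|Y_{j-1}\|_F,\\
\|\Pi_{j-1}Y_j\|_F&\le\sqrt{n/\beta}\,\big(w_j+\|H_j\|\,\|(I-\Pi_{j-1})Y_j\|_F\big).
\end{aligned}
$$

Thus $\|Y_j\|_F\le(2n)^{O(1)}(w_j+\|Y_{j-1}\|_F)$.

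By the choice of $\ell$ we have $2m/(\beta2^\ell)<1$, so $\Pi_\ell=O$. Hence (8) gives $\|E(y)\|_F\le(2n)^{O(1)}\|Y_\ell\|_F$. Altogether

$$
\|y\|_B\le(2n)^{O(\ell)}\sum_{j=0}^\ell w_j .
$$

Since $w_j^2=y^T\Phi(H_j,G_j)y$ and $\ell=O(\log2n)$, the claim follows. □

Step B needs the following consequence of standard matrix tail bounds.

**Lemma A.4.** *Let $N$ be a $p\times q$ matrix depending linearly on a Gaussian vector. Suppose that $\mathbb E\,N^TN\preceq I$ and $\mathbb E\,NN^T\preceq\sigma I$, where $\sigma\ge1$. Let $\eta,\delta'\in(0,1/2]$ and $\lambda=\log((p+q)\sigma/(\eta\delta'))$. For a suitable absolute constant $c_2$ and $k=\lceil c_2\sigma\eta^{-2}\lambda^2\rceil$ independent copies of $N$,*

$$
\Big\|\frac1k\sum_{l=1}^kN_l^TN_l-\mathbb E\,N^TN\Big\|\le\eta
$$

*with probability at least $1-\delta'$.*

**Proof.** The bound for Gaussian series [19, Theorem 1.5] gives

$$
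\Pr(\|N\|\ge t)\le(p+q)e^{-t^2/(2\sigma)} .
$$

Take $t^2=c_3\sigma\lambda$ with $c_3$ large, and $c_2=30c_3$. With probability at least $1-\delta'/2$, all $k$ copies have norm below $t$.

Let $Y=N^TN$ if $\|N\|<t$, and $Y=O$ otherwise. Integrating the tail bound gives

$$
\|\mathbb EY-\mathbb E\,N^TN\|\le(p+q)(t^2+2\sigma)e^{-t^2/(2\sigma)}\le\eta/2 .
$$

Moreover $O\preceq Y\preceq t^2I$ and $\mathbb EY^2\preceq t^2I$. By the matrix Bernstein inequality [19, Theorem 1.4], the average of $k$ copies of $Y$ differs from $\mathbb EY$ by more than $\eta/2$ with probability at most $2q\exp(-k\eta^2/(10t^2))\le\delta'/2$. □

**Lemma A.5.** *Suppose that $M\succeq B$, and let $\log(1/\delta')=\tilde O(1)$. The sample sizes in Step B can be chosen so that, with probability at least $1-\delta'$, one round has the following properties. For $j\ge1$ the matrix $H_j$ has at most $6m/2^j$ columns, and the new matrix $M^+$ satisfies $B\preceq M^+\preceq B+M/2$.*

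**Proof.** Write $M=LL^T$. Put $\hat E_i=E(L^{-T}e_i)$ and $\hat R(g)=R(g)L^{-T}=[\hat E_1g,\dots,\hat E_mg]$. For a Gaussian vector $g$,

$$
\mathbb E\,\hat R^T\hat R=L^{-1}BL^{-T}\preceq I,\qquad
\Sigma:=\mathbb E\,\hat R\hat R^T=\sum_i\hat E_i\hat E_i^T,\qquad \operatorname{Tr}\Sigma\le m .
$$

First take $N=\hat R(g)^T(I+\Sigma)^{-1/2}$. Both $\mathbb E\,N^TN$ and $\mathbb E\,NN^T$ are at most $I$. Apply Lemma A.4 with $\sigma=1$, $\eta=1/2$ and failure probability $\delta'/2$. With $\tilde O(1)$ samples it gives $\pm(\hat\Sigma-\Sigma)\preceq(I+\Sigma)/2$, that is,

$$
\Sigma\preceq2\hat\Sigma+I,\qquad\hat\Sigma\preceq(3\Sigma+I)/2. \tag{11}
$$

By the second inequality $\|\hat\Sigma\|\le2m$, so only the indices $j\le h:=\lceil\log_22m\rceil$ occur. Also, if the $i$th largest eigenvalue of $\hat\Sigma$ exceeds $t\ge1$, then that of $\Sigma$ exceeds $t/3$, whence $i<3m/t$. Taking $t=2^{j-1}$ bounds the number of columns of $H_j$.

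Now condition on $\hat\Sigma$ and take $N=H_j^T\hat R(g)$. Then $\mathbb E\,N^TN\preceq I$, and by (11),

$$
\mathbb E\,NN^T=H_j^T\Sigma H_j\preceq3\cdot2^jI .
$$

Let $k_j$ be the sample size of Lemma A.4 for $\sigma=3\cdot2^j$, $\eta=1/(4(h+1))$ and failure probability $\delta'/(2(h+1))$. The sample mean in that lemma is $L^{-1}\Phi(H_j,G_j)L^{-T}/k_j$. Because $\sum_jH_jH_j^T=I$, the expectations add up to $L^{-1}BL^{-T}$. Hence

$$
-M/4\preceq\sum_j\Phi(H_j,G_j)/k_j-B\preceq M/4 ,
$$

which is the assertion. □

We can now prove Theorem 1. By Lemma A.3, Step A gives $B\preceq M\preceq\Lambda B$, where $\log\Lambda=\tilde O(1)$. Apply Lemma A.5 to each round of Step B, with $\delta'=\delta/(2\lceil\log_2\Lambda\rceil)$. After $t$ rounds,

$$
B\preceq M\preceq(2+2^{-t}\Lambda)B ,
$$

so finally $B\preceq M\preceq3B$.

The method evaluates (6) $\tilde O(1)$ times, always with dimensions covered by Lemma A.1. It stops and reports failure if $M$ is singular or a column bound of Lemma A.5 is violated, so the cost bound holds on every run. The remaining work consists of $\tilde O(1)$ passes and $\tilde O(1)$ products, inversions and eigendecompositions of order at most $\max\{m,n\}$. This proves (i).

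For (ii), the eigenvalues of $M^{-1}B$ lie in $[1/3,1]$. Each repetition of Step C therefore multiplies the error in (5) by at most $2/3$. The product $B\,dy=(A_i\bullet TA(dy)U)_i$ takes two passes and two matrix products. □

### A.2. Proof of Theorem 2

We reveal a Gaussian matrix one direction at a time, a technique used by Braverman, Hazan, Simchowitz and Woodworth [6].

Let $s$ be the least integer with $s(s+1)/2\ge m$. Then $s\le n$ and $s=O(\sqrt m)$. Choose orthonormal $F_1,\dots,F_m\in\mathcal S^n$ supported in the leading $s\times s$ block. Let $\Theta$ be an $m\times m$ Gaussian matrix, and put $A_i=\sum_j\Theta_{ji}F_j$. These matrices are almost surely linearly independent, and $B=\Theta^T\Theta$.

A pass of the second or third kind is determined by one product with $\Theta$ or $\Theta^T$. A pass of the first kind has at most $s$ nonzero rows, each determined by one product with $\Theta^T$. With $w=\Theta^{-T}e_1$, condition (5) for $\varepsilon=1/2$ becomes

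$$
\|\Theta\,dy-w\|\le\|w\|/2. \tag{12}
$$

After the method stops, let it make two more queries, $\Theta\,dy$ and $\Theta^T(\Theta\,dy)$. We show that if the total number of queries is $q\le10^{-5}m$, then (12) fails with probability above $0.9$. Since $s=O(\sqrt m)$, this proves the theorem. We may fix the random choices of the method and assume that it makes exactly $q$ queries.

*The state.* We maintain subspaces $\mathcal U,\mathcal V\subseteq\mathbb R^m$ of a common dimension $k$, initially $m$. All of $\Theta$ has been revealed except its compression $\Theta':\mathcal V\to\mathcal U$, which is conditionally Gaussian. We also maintain revealed quantities $z\in\mathcal V$, $x\in\mathcal U^\perp$ and $N:\mathcal U\to\mathcal U^\perp$ such that

$$
w=x+Nw'+w',\qquad w'\in\mathcal U,\qquad\Theta'^Tw'=z. \tag{13}
$$

Initially $z=e_1$, $x=0$ and $N=0$.

For a query to $\Theta$, only the component in $\mathcal V$ matters, so we may take the query to be a unit vector $v\in\mathcal V$. Write $\Theta'v=\chi u$ with $\|u\|=1$ and $\chi>0$, and reveal $\Theta'^Tu$ as well. For a query to $\Theta^T$, take a unit vector $u\in\mathcal U$, write $\Theta'^Tu=\chi v$, and reveal $\Theta'v$ as well. In orthonormal bases beginning with $u$ and $v$, the two cases give

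$$
\Theta'=\begin{pmatrix}\chi&g^T\\0&\Theta''\end{pmatrix}
\qquad\text{and}\qquad
\Theta'=\begin{pmatrix}\chi&0\\g&\Theta''\end{pmatrix}.
$$

Here $\chi^2$ is chi-square with $k$ degrees of freedom, and $g$ and $\Theta''$ are Gaussian. Whichever of $u,v$ was not chosen by the method is uniform on its sphere. These four objects are independent.

Remove $u$ from $\mathcal U$ and $v$ from $\mathcal V$. Write $z=(z_v,z'')$, and let $N''$ be the restriction of $N$ to the new $\mathcal U$. Solving the first equation of $\Theta'^Tw'=z$ shows that (13) persists with

$$
x^+=x+(u+Nu)z_v/\chi
$$

and, in the two cases respectively,

$$
(z^+,N^+)=(z''-gz_v/\chi,\ N''),\qquad(z^+,N^+)=(z'',\ N''-(u+Nu)g^T/\chi).
$$

*The estimates.* Put $a=\|z\|^2$, $p=\|N\|_F^2$ and $\theta=(k-1)/(k-2)$, and recall that $\mathbb E\chi^{-2}=1/(k-2)$. Conditionally on the past:

- in the first case, $\mathbb Ea^+\le\theta a$ and $p^+\le p$;
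- in the second case, $a^+\le a$ and $\mathbb Ep^+\le\theta(p+1)$.

In both cases $\mathbb E[a^+(k-1+p^+)]\le\theta a(k+p)$.

The increment $x^+-x$ has conditional mean zero, by the symmetry of the uniform vector. Its mean square is at most $a(1+p/k)/(k-2)$ in the first case and $(a/k)(1+p)/(k-2)$ in the second. Both bounds are at most $a(k+p)/(k(k-2))$.

Throughout, $k-2\ge m/2$, so the product of all the factors $\theta$ is at most $3$. Hence $\mathbb E[a(k+p)]\le3m$ at every stage, and at the end

$$
\mathbb E\|x\|^2\le12q/m,\qquad\mathbb Ep\le3q .
$$

Given everything revealed, $w'=\Theta'^{-T}z$ is rotationally invariant in $\mathcal U$. So $\mathbb E[\|Nw'\|^2/\|w'\|^2]\le\mathbb Ep/k\le6q/m$, where $0/0$ is read as $0$. Finally, $\|w\|^{-2}=1/(B^{-1})_{11}$ is chi-square with one degree of freedom, so $\|w\|\ge1/2$ with probability above $0.95$.

By Markov's inequality, with probability above $0.9$ we have all of

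$$
\|x\|\le0.1,\qquad\|Nw'\|\le0.1\|w'\|,\qquad\|w\|\ge1/2 .
$$

Then $\|w'\|\ge0.7\|w\|$ by (13). The last query ensures that $\Theta\,dy\in\mathcal U^\perp$. Therefore $\|\Theta\,dy-w\|\ge\|w'\|\ge0.7\|w\|$, and (12) fails. □

### A.3. Proof of Theorem 3

Put $\rho=\sqrt m\in[1,n]$. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $Z_\mu^{-1}Z$, then $v_\mu(Z)=\sum_i(\lambda_i-1)^2/\lambda_i$. Define also

$$
u_\mu(Z)=\sum_i(\lambda_i-1-\log\lambda_i),\qquad\psi_\mu=u_\mu+v_\mu/8 .
$$

The function $u_\mu$ is convex in $Z$, and $0\le u_\mu\le v_\mu$.

Let $\kappa=256\rho$ and $\gamma=1/(120\rho)$. Define a convex function on $\mathbb R$ by

$$
\varphi(s)=\begin{cases}-\log s,&s\ge\frac12,\\ \log2+2(\frac12-s)+\frac\kappa2(\frac12-s)^2,&s<\frac12.\end{cases}
$$

Given an interior-feasible dual matrix $Z=LL^T$, put $S(y)=L^{-1}(C-A(y))L^{-T}$ and

$$
F(y)=-b^Ty/\mu+\operatorname{Tr}\varphi(S(y))+\frac\gamma2\|S(y)-I\|_F^2 .
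$$

**Lemma A.6.** *Suppose that $\psi_\mu(Z)\le7\rho$, and let $y'$ minimize $F$. Then $S(y')\succ I/4$, and $Z'=C-A(y')$ satisfies $\psi_\mu(Z')\le\frac58\psi_\mu(Z)$.*

**Proof.** We regard $F$, $u=u_\mu$ and $v=v_\mu$ as functions of the scaled matrix $S$. Put $S'=S(y')$, $S_*=L^{-1}Z_\mu L^{-T}$, $u_0=u(I)$ and $v_0=v(I)$. The matrices $I$, $S'$ and $S_*$ all lie in the affine space $\{S(y)\}$.

The eigenvalues of $S_*$ are at most $v_0+2\le58\rho$. Hence

$$
\gamma\|S_*-I\|_F^2\le\gamma(v_0+2)v_0\le v_0/2. \tag{14}
$$

Since $X_\mu$ is feasible, $-b^Ty/\mu$ equals $S_*^{-1}\bullet S(y)$ plus a constant. After dropping a constant, we therefore have for $S\succ O$

$$
F=F_0+\operatorname{Tr}\pi(S),\qquad F_0=u+\frac\gamma2\|S-I\|_F^2\ge0,\qquad\pi(s)=\varphi(s)+\log s .
$$

The function $\pi$ vanishes for $s\ge1/2$. On $[1/4,1/2)$ it satisfies $\pi''\ge\kappa-16$. So $\pi\ge0$ and $\pi'\le0$ there, and $\pi(1/4)\ge(\kappa-16)/32>7\rho\ge u_0$.

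By convexity, $F\le F(I)=u_0$ on the segment from $I$ to $S'$. No point of this segment can therefore have smallest eigenvalue $1/4$, and $S'\succ I/4$.

Compare $S'$ with $(I+S_*)/2\succ I/2$. Convexity of $u$ and (14) give

$$
u(S')\le F(S')\le u_0/2+v_0/16. \tag{15}
$$

Put $N=-\pi'(S')\succeq O$. It is supported on the eigenvectors of $S'$ with eigenvalues below $1/2$. Optimality in the direction $I-S'$ yields

$$
\tfrac12\operatorname{Tr}N\le N\bullet(I-S')=\nabla F_0(S')\bullet(I-S')\le F_0(I)-F_0(S')\le u_0 .
$$

Next, $\nabla u(S')\bullet(S_*-S')=(S_*^{-1}-S'^{-1})\bullet(S_*-S')=-v(S')$. Optimality in the direction $S_*-S'$ thus yields

$$
\begin{aligned}
v(S')&=N\bullet(S'-S_*)+\gamma(S'-I)\bullet(S_*-S')\\
&\le\tfrac12\operatorname{Tr}N+\tfrac\gamma4\|S_*-I\|_F^2\le u_0+v_0/8 .
\end{aligned}\tag{16}
$$

Adding (15) and one eighth of (16) proves the lemma. □

*Recentering.* Let $B$ be the matrix (4) for $T=U=Z^{-1}$, so that $\|S(y)-S(\bar y)\|_F=\|y-\bar y\|_B$. Compute $M$ by Theorem 1.

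The derivative $\varphi'$ is $\kappa$-Lipschitz, and so is the map $S\mapsto\varphi'(S)$ in the Frobenius norm. In the norm $\|\cdot\|_M$, the function $F$ is therefore $(\gamma/3)$-strongly convex and $(\kappa+\gamma)$-smooth. Its condition number is $O(\rho^2)$, and its value at the current point exceeds the minimum by at most $7\rho$.

For any fixed $c_4>0$, Nesterov's accelerated gradient method [12, Section 2.2] thus reaches a point $y''$ with $\|S(y'')-S'\|_F\le\xi:=c_4n^{-3}$ in $O(\rho\log2n)$ steps. Each step takes two passes, one eigendecomposition, and $O(m^2+n^\omega)$ other operations.

As $S'\succ I/4$, we have $(1-4\xi)S'\preceq S(y'')\preceq(1+4\xi)S'$. By (16), $\sum_i(\lambda_i+1/\lambda_i)=O(n)$ at $S'$. So the inexact minimization changes $\psi_\mu$ by $O(\xi n)$. For small $c_4$, one such round gives an interior-feasible $Z''$ with

$$
\psi_\mu(Z'')\le\tfrac58\psi_\mu(Z)+10^{-3}n^{-2}.
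$$

After $O(\log2n)$ rounds, each with a new $L$ and $M$, we have $v_\mu(Z)\le(4n)^{-2}$. This implies

$$
\big(1+\tfrac1{2n}\big)^{-1}Z_\mu\preceq Z\preceq\big(1+\tfrac1{2n}\big)Z_\mu. \tag{17}
$$

*Reducing $\mu$.* Let $\theta=1-\frac12\sqrt{\rho/n}\ge\frac12$ and $\mu'=\theta^2\mu$. Let $\lambda_i$ now denote the eigenvalues of $Z_\mu^{-1}Z_{\mu'}$. We use the standard identity $(X_\mu-X_{\mu'})\bullet(Z_\mu-Z_{\mu'})=0$; compare [18, Lemma 4.2]. It reads

$$
\sum_i(\lambda_i+\theta^2/\lambda_i)=n(1+\theta^2).
$$

Hence $\sum_i(\lambda_i-\theta)^2/\lambda_i=n(1-\theta)^2$ and $\sum_i1/\lambda_i\le5n$. Since $(\lambda-1)^2\le2(\lambda-\theta)^2+2(1-\theta)^2$,

$$
v_{\mu'}(Z_\mu)\le12n(1-\theta)^2=3\rho .
$$

By (17),

$$
v_{\mu'}(Z)\le\big(1+\tfrac1{2n}\big)(3\rho+2n)-2n\le5.5\rho .
$$

Thus $\psi_{\mu'}(Z)\le7\rho$, and we can recenter at $\mu'$. The initial point also satisfies $\psi_{\mu_0}(Z^0)\le7\rho$.

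After $O(\sqrt{n/\rho}\,\log(1/\varepsilon))$ reductions we have $\mu\le\varepsilon\mu_0/2$. By (17), the duality gap is then $X_\mu\bullet Z\le2n\mu\le\varepsilon n\mu_0$.

Each recentering takes $\tilde O(\sqrt m)$ passes. Since $\tau=O(\sqrt m\,(m^\omega+n^\omega))$, it takes $\tilde O(\sqrt m\,(m^\omega+n^\omega))$ further operations. Multiplying by the number of reductions, and dividing $\delta$ among the calls to Theorem 1, gives the stated bounds. □

## References

[1] A. Amanov, M. van den Berg and J. Zuiddam, Multiplying matrices via polynomials: exposition and barriers, arXiv:2610.30054, 2026.

[2] S.A. Amitsur, Generalized polynomial identities and pivotal monomials, *Transactions of the American Mathematical Society* 114 (1965) 210–226.

[3] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco and D. Persson, Query efficient structured matrix learning, arXiv:2507.19290, 2025.

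[4] K.M. Anstreicher, The volumetric barrier for semidefinite programming, *Mathematics of Operations Research* 25 (2000) 365–380.

[5] L. Beretta and C. Musco, A tight analysis of Khatri-Rao oblivious subspace embeddings, arXiv:2608.28094, 2026.

[6] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, in: *Proceedings of COLT*, 2020.

[7] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, Uniform sampling for matrix approximation, in: *Proceedings of ITCS*, 2015.

[8] K. Fujisawa, M. Kojima and K. Nakata, Exploiting sparsity in primal–dual interior-point methods for semidefinite programming, *Mathematical Programming* 79 (1997) 235–253.

[9] H. Jiang, T. Kathuria, Y.T. Lee, S. Padmanabhan and Z. Song, A faster interior point method for semidefinite programming, in: *Proceedings of FOCS*, 2020.

[10] M. Kapralov, Y.T. Lee, C. Musco, C. Musco and A. Sidford, Single pass spectral sparsification in dynamic streams, in: *Proceedings of FOCS*, 2014.

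[11] C. Musco and I. Ramesh, Nearly instance optimal sparse matrix approximation from matrix-vector products, arXiv:2606.12179, 2026.

[12] Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

[13] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

[14] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math, 2026.

[15] V. Rokhlin and M. Tygert, A fast randomized algorithm for overdetermined linear least-squares regression, *Proceedings of the National Academy of Sciences* 105 (2008) 13212–13217.

[16] A. Sobczyk, Deterministic complexity analysis of Hermitian eigenproblems, arXiv:2410.21550, 2024.

[17] Z. Song and R. Zhang, A matrix Lee–Sidford barrier and faster semidefinite programming, arXiv:2611.30757, 2026.

[18] Z. Song and R. Zhang, Semidefinite programming faster than $n^{3.5}$, arXiv:2612.33657, 2026.

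[19] J.A. Tropp, User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics* 12 (2012) 389–434.

[20] P. Uznański, Rectangular matrix multiplication from polynomial products, arXiv:2610.10494, 2026.
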